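\documentclass[12pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb, amsmath, amsthm, hyperref}

\def\R{\mathbb{R}}

\newtheorem{thm}{Theorem}
\newtheorem{example}[thm]{Example}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
{\large\textbf{How Many Voters Does It Take to Make\\ the Generalizations of Approval Voting Disagree?}}

\vspace{.1in}
Claude. Autonomous unpublished manuscript
\end{center}

\tableofcontents

\addcontentsline{toc}{section}{Abstract}
\section*{Abstract}
In $k,p$-approval voting, a voter who approves of $j$ candidates gives each of them $j^{-1/p}$ points. Different values of $p$ can rank the candidates differently on the same ballots. We ask how many voters are needed before the rankings at many values of $p$ can be prescribed arbitrarily. Suppose there are $n$ candidates and at most $m$ voters, where $n^5 \leq m \leq 2^n$. We show that the rankings at $p = 1, 2, \dots, r$ can be prescribed for some $r$ of order $\sqrt{n \log m}/\log n$, and that no set of values with this property has more than $O(\sqrt{n \log m})$ elements. If $0 < p < 1$ is also allowed, the order $\sqrt{n \log m}$ is attained. Ordinary approval voting, $p = \infty$, is an exception: if a set of values in $[1, \infty]$ contains $\infty$, then polynomially many voters suffice only if the set has $O(\log n)$ elements.

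\section{Introduction}
Nathan \cite{Nathan} studies a family of voting rules, called $k,p$-approval voting, in which each approval ballot is scaled to have $\mathcal{L}^p$ norm one and the $k$ candidates with the highest totals are elected. The family contains satisfaction approval voting ($p = 1$), a form of quadratic voting ($p = 2$), and approval voting ($p = \infty$). For $k = 1$ its members are size approval rules in the sense of \cite{AV}. An example in \cite{Nathan}, with three candidates and $3210$ voters, has different winners at $p = 1$, $2$, and $\infty$. The same paper mentions concurrent work on how far the outcome can move with $p$.

If the electorate may be arbitrarily large, linear algebra shows that any $n - 1$ values of $p$ can be made to rank $n$ candidates in any way we like (see section 2). This parallels Saari's theorem for positional rules \cite{Saari}. However, the linear systems involved are very badly conditioned, so this argument calls for an enormous number of voters. We ask how many are really needed. For pairwise majorities the corresponding question is classical: McGarvey \cite{McGarvey} showed that every tournament occurs, and Stearns \cite{Stearns} and Erd\H{o}s and Moser \cite{EM} showed that this takes $\Theta(n/\log n)$ voters. See \cite{DS} for related work on ranking patterns. We know of no earlier result of this kind for $k,p$-approval voting.

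Our answer, for $n$ candidates and at most $m$ voters, has three parts.
\begin{enumerate}
    \item As $p$ varies, two candidates can trade places only $O(\sqrt{n \log 2m})$ times (Theorem \ref{thm:upper}). So prescribing $n - 1$ rankings takes exponentially many voters.
    \item If $n^5 \leq m \leq 2^n$, this bound is nearly attained. Take \textit{any} $r$ finite values $p \geq 1$ whose reciprocals are at least $\delta$ away from each other and from $0$. Their rankings can be prescribed as soon as $r \log(e/\delta)$ is at most a small constant times $\sqrt{n \log m}$ (Theorem \ref{thm:main}). This is the main result.
    \item For $r + 1$ values in $[1, \infty]$, one of which is $\infty$, at least $r!/(\log n)^r$ voters are needed (Theorem \ref{thm:infty}).
\end{enumerate}
For instance, let $n$ be large and $r = \lfloor n^{0.49} \rfloor$. Then $n^5$ voters can produce any rankings at $p = 1, 2, \dots, r$. Adding approval voting to this list raises the number of voters required to at least $r^{(1 - o(1))r}$.

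For $p \geq 1$, parts 1 and 2 differ by a factor of order $\log n$, which we have not removed. They agree up to a constant when $0 < p < 1$ is permitted as well.

Section 2 translates the question into one about Dirichlet polynomials with integer coefficients. Sections 3, 4, and 5 prove the three parts in turn, and section 6 lists what remains open.

\section{Definitions and Notation}
The following conventions hold throughout.
\begin{itemize}
    \item The set of candidates is $\mathcal{C} = \{c_1, \dots, c_n\}$ with $n \geq 2$. A \textbf{ballot} is a nonempty subset $b \subset \mathcal{C}$.
    \item A \textbf{profile} $\pi$ assigns a non-negative integer $\pi(b)$ to each ballot. It has $\sum_b \pi(b)$ voters.
    \item For a polynomial $a(x) = \sum_j a_j x^j$ we write $\|a\| = \sum_j |a_j|$.
    \item Logarithms without a base are natural, and $1/\infty = 0$. The letter $C$ stands for positive absolute constants, which may differ from line to line.
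\end{itemize}

\begin{definition}
For $p \in (0, \infty]$, the \textbf{score} of a candidate $c$ is
$$s_p(c, \pi) = \sum_{b \ni c} \frac{\pi(b)}{|b|^{1/p}}.$$
\end{definition}

The rule $\mathcal{F}_{k,p}$ of \cite{Nathan} returns the committees of size $k$ with the largest total score. Only $p \geq 1$ is considered there, but the formula makes sense for all $p > 0$.

\begin{definition}
Let $S \subset (0, \infty]$ be finite. The \textbf{voter number} $V_n(S)$ is the least $m$ with the following property. For every choice of strict rankings $\succ_p$ of $\mathcal{C}$, one for each $p \in S$, some profile $\pi$ with at most $m$ voters satisfies
$$c \succ_p c' \Rightarrow s_p(c, \pi) > s_p(c', \pi) \qquad \text{for all } p \in S \text{ and } c, c' \in \mathcal{C}.$$
If there is no such $m$, then $V_n(S) = \infty$.
\end{definition}

In particular, $V_n(S)$ voters suffice to prescribe a unique winning committee at each $p \in S$. Our lower bounds on $V_n(S)$ only use two candidates who trade places between consecutive elements of $S$. They therefore also hold if we prescribe just the unique winning committees, for any fixed $1 \leq k < n$.

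\begin{definition}
For a real polynomial $a(x) = \sum_{j = 1}^{n - 1} a_j x^j$, its \textbf{Dirichlet polynomial} is
$$D_a(\sigma) = \sum_{j = 1}^{n - 1} a_j j^{-\sigma}.$$
The \textbf{margin polynomial} of $c$ over $c'$ in a profile is the polynomial $a$ in which $a_j$ is the number of votes of size $j$ containing $c$ minus the number containing $c'$.
\end{definition}

Votes of size $n$ contain both candidates. So, in a profile with at most $m$ voters, the margin polynomial has integer coefficients and satisfies
\begin{equation}
\label{eq:margin}
\|a\| \leq m, \qquad s_p(c, \pi) - s_p(c', \pi) = D_a(1/p).
\end{equation}

\begin{example}
Let $n = 4$. Suppose $5$ voters approve of $\{c_1\}$, $21$ approve of $\{c_2, c_3\}$, and $17$ approve of $\{c_1, c_3, c_4\}$. The margin polynomial of $c_1$ over $c_2$ is $5x - 21x^2 + 17x^3$, and these two candidates trade places twice:
\begin{center}
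\begin{tabular}{c|c|c|c}
    $p$ & $s_p(c_1, \pi)$ & $s_p(c_2, \pi)$ & Ahead \\
    \hline \hline
    $1$ & $10.67$ & $10.50$ & $c_1$ \\
    $2$ & $14.81$ & $14.85$ & $c_2$ \\
    $\infty$ & $22$ & $21$ & $c_1$
\end{tabular}
\end{center}
\end{example}

We can also go from polynomials back to profiles.

\begin{lemma}
\label{lem:profile}
Let $H$ be a positive integer. For each $c \in \mathcal{C}$, let $a^c = \sum_{j = 1}^{n - 1} a^c_j x^j$ have integer coefficients in $[-H, H]$. Then there is a profile $\pi$ with at most $2n^3H$ voters such that, for all $p$, $c$, and $c'$,
$$s_p(c, \pi) - s_p(c', \pi) = n \left( D_{a^c}(1/p) - D_{a^{c'}}(1/p) \right).$$
\end{lemma}

\begin{proof}
Fix $1 \leq j \leq n - 1$ and put $d_c = 2nHj + n a^c_j - \sum_{c'} a^{c'}_j$. Then $0 \leq d_c \leq 2n^2H$ and $\sum_c d_c = 2n^2Hj$. Write a list in which each $c$ appears $d_c$ times in a row, and deal its entries cyclically to $2n^2H$ voters. Each voter receives $j$ distinct candidates and approves of these. Doing this for every $j$ gives $\pi$.
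\end{proof}

\begin{remark}
By Rolle's theorem, a nontrivial real combination of $r$ distinct real exponentials has at most $r - 1$ real zeros. So two candidates trade places at most $n - 2$ times. For the same reason, a real polynomial $a$ can be chosen to give $D_a$ any values at $n - 1$ given points. Scaling, rounding, and Lemma \ref{lem:profile} then show that $V_n(S) < \infty$ if and only if $|S| \leq n - 1$.
\end{remark}

\section{Limits on Disagreement}

In this section, we show that the bound $n - 2$ is far from the truth unless the electorate is very large.

\subsection{Prior Results}

The real zeros of ordinary polynomials with restricted coefficients have been studied since Bloch and P\'olya \cite{BP}. A polynomial of degree $n$ with constant term $1$ and bounded coefficients has $O(\sqrt{n})$ zeros in $[0, 1]$ \cite{BEK}. Jacob and Nazarov \cite{JN} showed that this order is attained with coefficients $\pm 1$; see also \cite{Erdelyi}. The method behind the upper bound carries over to our setting, as we show next. Those constructions, on the other hand, concern powers of one variable and do not prescribe values at given points. Section 4 uses a different construction.

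\subsection{Counting Ties}

\begin{thm}
\label{thm:upper}
Consider a profile with at most $m$ voters and two candidates who are not tied for every $p$. They are tied for at most $6\sqrt{n \lceil \log_2 2m \rceil}$ values of $p \in (0, \infty]$. Consequently, $V_n(S) \leq m$ implies
$$|S| \leq 1 + 6\sqrt{n \lceil \log_2 2m \rceil}.$$
\end{thm}

The proof rests on a lemma that we will use again in section 4.

\begin{lemma}
\label{lem:damp}
Let $h$ and $\ell$ be positive integers, and let $y_1, \dots, y_N \in (0, 1]$ satisfy $y_i \geq i/h$. There is a real polynomial $q$ of degree at most $6\sqrt{h\ell}$, with only real roots, such that $q(0) = 1$, $|q| \leq 1$ on $[0, 1]$, and $|q(y_i)| \leq 2^{-\ell}$ for all $i$.
\end{lemma}

\begin{proof}
For $i \leq \min(\ell, N)$, let $d = \lceil y_i^{-1/2} \rceil \leq 2\sqrt{h/i}$. The Chebyshev polynomial $\tau(z) = \cos(2d \arcsin \sqrt{z})$ has degree $d$ and only real roots. Its smallest root is $z_0 = \sin^2(\pi/4d) \leq y_i$. So $\tau(z_0 y/y_i)$ equals $1$ at $y = 0$, vanishes at $y = y_i$, and is bounded by $1$ on $[0, 1]$. The product of these polynomials over $i \leq \min(\ell, N)$ has degree at most $4\sqrt{h\ell}$. If $N \leq \ell$, we are done.

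Otherwise $\ell < N \leq h$. Now let $d = \lceil \sqrt{h/\ell} \rceil \leq 2\sqrt{h/\ell}$ and define $\omega$ by
$$\omega(\sin^2 \theta) = \frac{\sin (2d + 1)\theta}{(2d + 1) \sin \theta}.$$
This is a polynomial of degree $d$ with only real roots, with $\omega(0) = 1$ and $|\omega| \leq 1$ on $[0, 1]$. Also $|\omega| \leq 1/2$ on $[\ell/h, 1]$, which contains the remaining $y_i$. Multiplying the earlier product by $\omega^\ell$ gives $q$.
\end{proof}

\begin{proof}
(Theorem \ref{thm:upper}) Let $a \neq 0$ be the margin polynomial, and let $J$ be the least index with $a_J \neq 0$. Put $L = \log(n/J)$ and $y_i = \log(1 + i/J)/L$ for $1 \leq i \leq n - 1 - J$. Concavity of the logarithm gives $y_i \geq i/(n - J) \geq i/n$. Take $q$ from Lemma \ref{lem:damp} with $h = n$ and $\ell = \lceil \log_2 2m \rceil$. Then
$$q\left(-\frac{1}{L} \frac{d}{d\sigma}\right) \left( J^\sigma D_a(\sigma) \right) = a_J + \sum_{i \geq 1} a_{J + i} \, q(y_i) \, e^{-\sigma L y_i}.$$
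For $\sigma \geq 0$, the sum has absolute value at most $m 2^{-\ell} \leq 1/2$, whereas $|a_J| \geq 1$. So the right side has no zero in $[0, \infty)$.

Since $q$ has only real roots, the operator on the left is a constant times a product of $\deg q$ operators of the form $F \mapsto e^{-\rho\sigma}(e^{\rho\sigma}F)'$ with $\rho \in \R$. By Rolle's theorem, each of these lowers the number of zeros in $[0, \infty)$ by at most one. Hence $D_a$ has at most $\deg q$ zeros there. For the last statement, prescribe rankings in which $c_1$ and $c_2$ trade places between consecutive elements of $S$. This forces $|S| - 1$ ties.
\end{proof}

This use of Rolle's theorem follows the classical proof for ordinary polynomials, as presented in the appendix of \cite{JN}. The two-part product in Lemma \ref{lem:damp} is modeled on the small-error search algorithm of \cite{BCWZ}.

\section{Prescribing Rankings When p Is Finite}

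We now come to the main result.

\begin{thm}
\label{thm:main}
There is an absolute constant $\eta \in (0, 1)$ such that the following holds. Let $n^5 \leq m \leq 2^n$ and $0 < \delta \leq 1$. Let $S = \{p_1, \dots, p_r\} \subset (0, \infty)$, and suppose any two of the numbers $0, 1/p_1, \dots, 1/p_r$ differ by at least $\delta$. If
$$r \log(e/\delta) \leq \eta \sqrt{n \log m} \qquad \text{and} \qquad \max_i \, 1/p_i \leq \eta \sqrt{n \log m},$$
then $V_n(S) \leq m$.
\end{thm}

When every $p_i \geq 1$, the second inequality follows from the first.

\begin{corollary}
\label{cor:size}
Let $n^5 \leq m \leq 2^n$.
\begin{enumerate}
    \item If $r \leq \eta \sqrt{n \log m}/(3 \log n)$, then $V_n(\{1, 2, \dots, r\}) \leq m$.
    \item If $r \leq \eta \sqrt{n \log m}$, then $V_n(\{1, 1/2, \dots, 1/r\}) \leq m$. So the largest $S \subset (0, \infty]$ with $V_n(S) \leq m$ has $\Theta(\sqrt{n \log m})$ elements.
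\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, take $\delta = 1/r^2$ and note that $r \leq n$. For the second, take $\delta = 1$ and compare with Theorem \ref{thm:upper}.
\end{proof}

Here is the plan. A polynomial $a$ of moderate norm can give $D_a$ the required pattern of values only if these values are extremely small. Rounding the coefficients of $a$ one at a time would then destroy the pattern. Instead, we find an integer polynomial $P$ whose shifts $x^J P$ have even smaller Dirichlet polynomials. We solve the problem over the reals with a multiple $Pg$ of $P$, and round the coefficients of $g$. The main point is that insisting on a multiple of $P$ costs less than the rounding gains.

\subsection{Preliminaries}

In Lemmas \ref{lem:quiet} and \ref{lem:signal}, we are given $\lambda \geq 2^{18}$ and an integer $A$, and we assume that
\begin{equation}
\label{eq:param}
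h = \lfloor n/\lambda \rfloor, \qquad n \leq A \leq 2^h, \qquad T = \left\lceil 17 \sqrt{h \log_2 A} \right\rceil.
\end{equation}
These imply
\begin{equation}
\label{eq:easy}
T \leq 18 \sqrt{h \log_2 A} \leq 18h, \qquad n \leq hA \leq A^2 \leq e^T.
\end{equation}
Constants $C$ do not depend on $\lambda$. We rescale Dirichlet polynomials by writing
$$E_a(\sigma) = n^\sigma D_a(\sigma) = \sum_j a_j (n/j)^\sigma.$$

\begin{definition}
A \textbf{block} is a nonzero polynomial of degree less than $h$ with integer coefficients in $[-A, A]$. A \textbf{multiplier} is a real linear combination of the monomials $x^J$ with $n/2 \leq J \leq 3n/4$.
\end{definition}

The product of a block and a multiplier only involves exponents in $\{1, \dots, n - 1\}$. We also need a standard consequence of the Poisson--Jensen formula.

\begin{lemma}
\label{lem:jensen}
Let $F$ be entire, with $\max_{|z| \leq 1} |F| \geq 1$ and $\max_{|z| \leq 10} |F| \leq e^N$. Then
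$$\int_{-3}^{3} \max(0, -\log |F(x)|) \, dx \leq CN.$$
\end{lemma}

\begin{proof}
In the disc $|z| < 10$, the function $N - \log |F|$ is the sum of a non-negative harmonic function and the Green's functions with poles at the zeros of $F$. Choose $|z_0| \leq 1$ with $|F(z_0)| \geq 1$. The integral of each summand over $[-3, 3]$ is at most $C$ times its value at $z_0$. Indeed, if the summand has no pole in $|z| < 4$, this is Harnack's inequality. If it has one, its integral is bounded above, and its value at $z_0$ is bounded below, by positive absolute constants. Summing gives $\int_{-3}^3 (N - \log |F|) \leq CN$, which implies the claim.
\end{proof}

\subsection{A Block That Barely Affects the Scores}

\begin{lemma}
\label{lem:quiet}
For every $L > 0$ there is a $\lambda \geq 2^{18}$ such that, whenever \eqref{eq:param} holds, some block $P$ satisfies
$$|E_{x^J P}(\sigma)| \leq e^{-LT} \qquad \text{for all } n/2 \leq J \leq 3n/4 \text{ and } 0 \leq \sigma \leq T.$$
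\end{lemma}

\begin{proof}
Let $\kappa = 4/\lambda$ and $t = \lfloor \sqrt{h \log_2 A/(2 \log_2 \lambda)} \rfloor$. Since \eqref{eq:param} forces $A \geq \lambda$ and $h \geq 2$, we have $t \geq 1$. It follows that
$$\frac{T}{51 \sqrt{\log_2 \lambda}} \leq t \leq \frac{h}{6}, \qquad \lambda^{t^2} \leq A^{h/2}.$$
For $P = \sum_{i < h} P_i x^i$, define the moments $\mu_\nu(P) = \sum_i P_i (i/h)^\nu$. There are more than $A^h$ such polynomials with coefficients in $\{0, \dots, A\}$. Their moments lie in $[0, hA]$, which is covered by at most $A^3 \lambda^t$ intervals of length $\kappa^t$. As $(A^3 \lambda^t)^t \leq A^h$, two of these polynomials have their first $t$ moments in the same intervals. Their difference is a block $P$ with $|\mu_\nu(P)| \leq \kappa^t$ for $0 \leq \nu < t$.

The function $(1 + z/J)^{-\sigma}$ is bounded by $2^\sigma$ on $|z| \leq J/2$, so its $\nu$th Taylor coefficient is at most $2^\sigma (2/J)^\nu$ in absolute value. Since $n/J \leq 2$ and $2h/J \leq \kappa$, we get
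$$|E_{x^J P}(\sigma)| = \left(\frac{n}{J}\right)^\sigma \left| \sum_i P_i \left(1 + \frac{i}{J}\right)^{-\sigma} \right| \leq 4^\sigma \sum_{\nu \geq 0} \kappa^\nu |\mu_\nu(P)| \leq 4^T (2 + 2hA) \kappa^t.$$
By \eqref{eq:easy} and the lower bound on $t$, this is at most
$$e^{4T} \kappa^t \leq \exp\left( 4T - \frac{\log(\lambda/4)}{51 \sqrt{\log_2 \lambda}} \, T \right).$$
The fraction tends to infinity with $\lambda$, which proves the lemma.
\end{proof}

\subsection{Interpolating with Multiples of a Block}

The next lemma holds for every block, and its constant does not depend on $\lambda$.

\begin{lemma}
\label{lem:signal}
There is an absolute constant $C_0 > 0$ with the following property. Assume \eqref{eq:param} and let $P$ be a block. Let $0 < \delta \leq 1$ and $r \log(e/\delta) \leq T$. Let $\sigma_1 < \dots < \sigma_r$ be points of $[\delta, T]$ with gaps at least $\delta$. Then for every $v \in [-1, 1]^r$ there is a multiplier $g$ with
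$$\|Pg\| \leq 1, \qquad E_{Pg}(\sigma_i) = e^{-C_0 T} v_i \quad (1 \leq i \leq r).$$
\end{lemma}

\begin{proof}
The vectors $(E_{Pg}(\sigma_i))_{i \leq r}$, for multipliers $g$ with $\|Pg\| \leq 1$, form a compact convex set. By the separating hyperplane theorem, it is enough to find, for each nonzero $\gamma \in \R^r$, a multiplier $g$ with
\begin{equation}
\label{eq:goal}
\|Pg\| \leq e^{CT}, \qquad \sum_i \gamma_i E_{Pg}(\sigma_i) \geq e^{-CT} \sum_i |\gamma_i|.
\end{equation}
Put $R = T/h$ and $w = \lfloor n/(100T) \rfloor$. Since $n \geq 2000h$ and $T \leq 18h$, we have $w \geq 1$, and so
\begin{equation}
\label{eq:w}
100T \leq n/w \leq 200T, \qquad 10/w \leq R.
\end{equation}
Note also that $r \leq T$.

\medskip
\textit{Step 1: the growth of $P$ near $1$.} Let $f(u) = P(e^{-u})$ and $M(\rho) = \max_{|u| \leq \rho} |f(u)|$. Then $M(eR) \leq \|P\| e^{eT} \leq e^{4T}$. We claim that $M(R) \geq e^{-5T}$.

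Write $P = x^d Q$ with $Q(0) \neq 0$. For $1 \leq i < h$, the points $y_i = 1 - e^{-i/h}$ satisfy $y_i \geq i/(2h)$. Apply Lemma \ref{lem:damp} to them with $\ell = \lceil \log_2 2hA \rceil \leq 4 \log_2 A$. This gives $q$ of degree at most $6\sqrt{8h \log_2 A} \leq T$. Expand $q(1 - z) = \sum_{\nu = 0}^{T} q_\nu z^\nu$. This polynomial is bounded by $1$ on $[0, 1]$, so Bernstein's growth inequality bounds it by $(3 + \sqrt{10})^T \leq 7^T$ on $|z| = 1$. Hence $\sum_\nu |q_\nu| \leq (T + 1) 7^T \leq 14^T$. On the other hand,
$$\left| \sum_{\nu = 0}^{T} q_\nu \, Q(e^{-\nu/h}) \right| = \left| Q(0) + \sum_{i \geq 1} Q_i \, q(y_i) \right| \geq 1 - hA 2^{-\ell} \geq \frac{1}{2}.$$
So some $0 \leq \nu \leq T$ has $|f(\nu/h)| \geq e^{-T} 14^{-T}/2 \geq e^{-5T}$, proving the claim.

By Hadamard's three circles theorem, $\log M(\rho)$ is a convex function of $\log \rho$. Our two bounds show that its slope is at most $9T$ for $\rho \leq R$. Writing $M_0 = M(1/w) > 0$, we obtain
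\begin{equation}
\label{eq:growth}
M(\rho) \leq M_0 (w\rho)^{9T} \qquad \text{for } 1/w \leq \rho \leq R.
\end{equation}
On the unit circle we also have $|P| \leq e^T \leq e^{6T} M(R)$. We use this for $|\theta| > R$ and the bound $|P(e^{i\theta})| \leq M(|\theta|)$ otherwise. For all real $\theta$, this gives
\begin{equation}
\label{eq:circle}
|P(e^{i\theta})| \leq e^{6T} M_0 \max(1, w|\theta|)^{9T}.
\end{equation}

\medskip
\textit{Step 2: a non-negative multiple of $P$.} Define
$$G(x) = \frac{1 + x + \dots + x^{w - 1}}{w}, \qquad B(x) = \frac{P(x)^2}{M_0^2} \, G(x)^{18T}.$$
Then $B \geq 0$ on $[0, 1]$ and $\deg B < n$. For $|\theta| \leq \pi$ we have $|G(e^{i\theta})| \leq \pi/\max(1, w|\theta|)$. Together with \eqref{eq:circle}, this shows that $|B| \leq e^{12T} \pi^{18T}$ on the unit circle. The same bound holds for each coefficient of $B$, and $n \leq e^T$, so $\|B\| \leq e^{CT}$.

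\medskip
\textit{Step 3: choosing $g$.} Let $x(t) = \exp(-e^t/w)$. Substituting $u = e^t/w$ in the identity $\Gamma(\sigma) j^{-\sigma} = \int_0^\infty u^{\sigma - 1} e^{-ju} \, du$ shows that, for every multiplier $g$,
\begin{equation}
\label{eq:mellin}
\sum_i \gamma_i E_{Pg}(\sigma_i) = \int_{-\infty}^{\infty} \varphi(t) \, (Pg)(x(t)) \, dt,
\end{equation}
where
$$\varphi(t) = \sum_i \beta_i e^{\sigma_i t}, \qquad \beta_i = \frac{\gamma_i (n/w)^{\sigma_i}}{\Gamma(\sigma_i)}.$$
The function $\varphi$ changes sign at no more than $r - 1$ points $t_\nu$. Let $Z(z) = \pm \prod_\nu (z - \exp(-e^{t_\nu}))$. Since $x(t)^w = \exp(-e^t)$ is strictly monotone, we can choose the sign so that $\varphi(t) Z(x(t)^w) \geq 0$ for all real $t$. Define $g$ by
$$(Pg)(x) = x^{\lceil n/2 \rceil} B(x) Z(x^w).$$
The exponents in $g$ lie between $n/2$ and $n/2 + 1 + h + 19Tw \leq 3n/4$, so $g$ is a multiplier. Also $\|Pg\| \leq 2^r \|B\| \leq e^{CT}$, which is the first half of \eqref{eq:goal}.

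The integrand in \eqref{eq:mellin} is now non-negative. Restricting to $[0, 1]$ and using the convexity of the exponential, we get
\begin{equation}
\label{eq:amgm}
\sum_i \gamma_i E_{Pg}(\sigma_i) \geq \exp\left( \int_0^1 \log |(Pg)(x(t))| \, dt + \int_0^1 \log |\varphi(t)| \, dt \right).
\end{equation}

\medskip
\textit{Step 4: the first integral in \eqref{eq:amgm} is at least $-CT$.} We treat the factors of $Pg$ separately.
\begin{itemize}
    \item For $0 \leq t \leq 1$, we have $x(t)^{\lceil n/2 \rceil} \geq e^{-en/w} \geq e^{-CT}$ by \eqref{eq:w}. We also have $G(x(t)) \geq x(t)^w \geq e^{-e}$.
    \item We have $P(x(t))/M_0 = F(e^t)$, where $F(z) = f(z/w)/M_0$. By \eqref{eq:w} and \eqref{eq:growth}, Lemma \ref{lem:jensen} applies to $F$ with $N = 9T \log 10$. So $\int_0^1 \log |F(e^t)| \, dt = \int_1^e z^{-1} \log |F(z)| \, dz \geq -CT$.
    \item The derivative of $\exp(-e^t)$ is bounded away from zero on $[0, 1]$. So $\int_0^1 \log |\exp(-e^t) - z| \, dt \geq -C$ for every real $z$, and $Z$ has fewer than $T$ factors.
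\end{itemize}

\medskip
\textit{Step 5: the second integral in \eqref{eq:amgm}.} Let $\beta = |\beta_l|$ be the largest of the $|\beta_i|$. We have $\Gamma(\sigma + 1) \leq \max(1, \sigma)^\sigma$ for $\sigma > 0$, and $n/w \geq \max(1, \sigma_i)$. Therefore $|\beta_i| \geq \sigma_i |\gamma_i| \geq \delta |\gamma_i|$, and
\begin{equation}
\label{eq:beta}
\beta \geq \frac{\delta}{r} \sum_i |\gamma_i| \geq e^{-T} \sum_i |\gamma_i|.
\end{equation}
Apply the operator $\prod_{i \neq l} (d/dt - \sigma_i)$ to $\varphi$ and evaluate at $0$. The result has absolute value
$$\beta \prod_{i \neq l} |\sigma_l - \sigma_i| \geq \beta \, \delta^{r - 1} (l - 1)! \, (r - l)! \geq \beta \, (\delta/2)^{r - 1} (r - 1)!.$$
To bound it from above, start with the complex disc $|t| \leq 1$ and shrink the radius by $1/r$ for each factor. By Cauchy's estimate, each factor multiplies the maximum modulus by at most $r + T \leq 2T$. Hence
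$$\max_{|t| \leq 1} |\varphi(t)| \geq \beta \left( \frac{\delta}{2} \right)^{r - 1} \frac{(r - 1)!}{(2T)^{r - 1}} \geq \beta e^{-T} e^{-2T}.$$
Also $|\varphi| \leq r \beta e^{10T} \leq \beta e^{11T}$ on $|t| \leq 10$. Lemma \ref{lem:jensen}, applied to $e^{3T} \varphi/\beta$, now gives $\int_0^1 \log |\varphi| \geq \log \beta - CT$. Combining this with Step 4, \eqref{eq:amgm}, and \eqref{eq:beta} proves the second half of \eqref{eq:goal}.
\end{proof}

\subsection{Building the Profile}

\begin{proof}
(Theorem \ref{thm:main}) Fix the $\lambda$ that Lemma \ref{lem:quiet} provides for $L = C_0 + 3$, and let $h = \lfloor n/\lambda \rfloor$. Choose $n_0$ so that $2^h \geq n$ for all $n \geq n_0$, and put $\eta = \min(1/\lambda, 1/n_0)$. If $n < n_0$, then $\eta \sqrt{n \log m} < 1$ and no nonempty $S$ satisfies the hypothesis. So assume $n \geq n_0$.

Let $A = \min(\lfloor m/n^4 \rfloor, 2^h)$. Then $n \leq A \leq 2^h$, and we define $T$ by \eqref{eq:param}. From $\lfloor m/n^4 \rfloor \geq m^{1/10}$ and $h \geq n/(2\lambda) \geq (\log_2 m)/(2\lambda)$ we get $\log_2 A \geq (\log_2 m)/(2\lambda)$. Thus
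$$T \geq \sqrt{n \log m}/\lambda \geq \eta \sqrt{n \log m}.$$
So Lemma \ref{lem:signal} applies to the points $\sigma_i = 1/p_i$, listed in increasing order.

Let $P$ be the block from Lemma \ref{lem:quiet}, and let rankings $\succ_{p_1}, \dots, \succ_{p_r}$ be given. If $c$ is in place $j$ of $\succ_{p_i}$, counting from the top, set $v^c_i = -j/n$. Let $g^c$ be the multiplier that Lemma \ref{lem:signal} gives for the vector $v^c$. Round each of its coefficients to a nearest integer to get $\tilde{g}^c$, and put $a^c = P \tilde{g}^c$.

The coefficients of $a^c$ are integers. Since $a^c = Pg^c + P(\tilde{g}^c - g^c)$, they are at most $1 + \|P\|/2 \leq hA$ in absolute value. By Lemma \ref{lem:quiet} and $n \leq e^T$,
$$\left| E_{a^c}(\sigma_i) - e^{-C_0 T} v^c_i \right| \leq n e^{-(C_0 + 3)T} < \frac{e^{-C_0 T}}{2n}.$$
For fixed $i$, the numbers $v^c_i$ are at least $1/n$ apart. So $c \succ_{p_i} c'$ implies $D_{a^c}(\sigma_i) > D_{a^{c'}}(\sigma_i)$. Lemma \ref{lem:profile} turns the $a^c$ into a profile with the required rankings and at most $2n^3 hA \leq n^4 A \leq m$ voters.
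\end{proof}

Two ingredients of this proof are borrowed. The pigeonhole argument in Lemma \ref{lem:quiet} is of a kind that goes back at least to \cite{BP}. Arranging for the rounding error to be a multiple of a polynomial that is small near $1$ is the noise shaping idea from sigma-delta quantization \cite{DD, Gunturk}. Lemma \ref{lem:signal} is what allows us to combine them, since the pigeonhole principle tells us very little else about $P$.

\section{Prescribing Rankings When Approval Voting Is Included}

Theorem \ref{thm:main} excludes $p = \infty$. This cannot be avoided. The margins in its proof are tiny, while a nonzero margin under approval voting is at least one vote.

\begin{thm}
\label{thm:infty}
Consider a profile with at most $m$ voters and two candidates with different scores at $p = \infty$. If they are tied at $r \geq 1$ values of $p \in [1, \infty)$, then $m \geq r!/(\log n)^r$. Consequently, if $\infty \in S \subset [1, \infty]$ and $|S| = r + 1$, then
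$$V_n(S) \geq \frac{r!}{(\log n)^r} \geq \left( \frac{r}{e \log n} \right)^r.$$
\end{thm}

\begin{proof}
Let $a$ be the margin polynomial, so that $D_a$ has distinct zeros $z_1, \dots, z_r \in (0, 1]$. By the error formula for Lagrange interpolation, there is a $\xi \in [0, 1]$ with
$$|D_a(0)| = \frac{|D_a^{(r)}(\xi)|}{r!} \, z_1 \cdots z_r \leq \frac{m (\log n)^r}{r!},$$
where we used \eqref{eq:margin}. The left side is a positive integer, which gives the first claim. The second follows by making two candidates trade places between consecutive elements of $S$.
\end{proof}

In particular, if $V_n(S)$ is bounded by a fixed power of $n$ for such an $S$, then $|S| = O(\log n)$. We finish by checking that the bound is nearly attained on the evenly spaced sets
$$S_r = \{p : 1/p \in \{0, 1/r, 2/r, \dots, 1\}\}.$$

\begin{thm}
\label{thm:grid}
If $\log n \geq 12$ and $\log n \leq r \leq \sqrt{n}$, then $V_n(S_r) \leq 4n^5 (120r/\log n)^r$.
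\end{thm}

\begin{proof}
For $0 \leq l \leq r$, let $j_l = \lceil n^{1/2 + l/(3r)} \rceil < n$ and $x_l = j_l^{-1/r} \in [1/e, 1]$. Then
$$\log j_{l + 1} - \log j_l \geq \frac{\log n}{3r} - \frac{1}{\sqrt{n}} \geq \frac{\log n}{4r}, \qquad \text{so} \qquad |x_l - x_{l'}| \geq \frac{|l - l'| \log n}{4er^2}.$$
The Lagrange polynomial $\Lambda_l(x) = \prod_{l' \neq l} (x - x_{l'})/(x_l - x_{l'})$ therefore satisfies
$$\|\Lambda_l\| \leq \frac{2^r}{l! \, (r - l)!} \left( \frac{4er^2}{\log n} \right)^r \leq \left( \frac{16e^2 r}{\log n} \right)^r \leq X, \qquad \text{where } X = \left( \frac{120r}{\log n} \right)^r.$$
Given $v_0, \dots, v_r$, consider the system $\sum_l \alpha_l x_l^i = v_i$ for $0 \leq i \leq r$. Its solution $\alpha_l$ is obtained by replacing each $x^i$ in $\Lambda_l$ by $v_i$. Hence $|\alpha_l| \leq X \max_i |v_i|$.

For a candidate $c$, let $v_i$ be $-n$ times the place of $c$ in the ranking prescribed at $1/p = i/r$. Let $a^c$ be $\sum_l \alpha_l x^{j_l}$ with its coefficients rounded to nearest integers. Then $|D_{a^c}(i/r) - v_i| \leq (r + 1)/2 < n/2$, so the values $D_{a^c}(i/r)$ are in the required order. Now apply Lemma \ref{lem:profile} with $H = \lceil n^2 X \rceil \leq 2n^2 X$.
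\end{proof}

\begin{corollary}
Fix $0 < \alpha < 1/2$ and let $r = \lfloor n^\alpha \rfloor$. Then $V_n(S_r) = r^{(1 + o(1))r}$ as $n \to \infty$, whereas $V_n(S_r \setminus \{\infty\}) \leq n^5$ for all large $n$.
\end{corollary}

\begin{proof}
The first claim follows from Theorems \ref{thm:infty} and \ref{thm:grid}. The second is Theorem \ref{thm:main} with $\delta = 1/r$ and $m = n^5$.
\end{proof}

\section{Conclusion}

An unlimited electorate can give $n - 1$ versions of $k,p$-approval voting unrelated outcomes. With $n^5$ voters, or any higher fixed power of $n$, the corresponding number for $p \geq 1$ lies between constant multiples of $\sqrt{n/\log n}$ and $\sqrt{n \log n}$. This much disagreement depends on exact ties. By Theorem \ref{thm:infty}, in an electorate of this size, two candidates with different approval scores can trade places only $O(\log n)$ times as $p$ runs over $[1, \infty]$.

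Three questions remain. The first is to close the gap of order $\log n$ between Theorem \ref{thm:upper} and the first part of Corollary \ref{cor:size}. The second concerns electorates with fewer than $n^5$ voters, where Theorems \ref{thm:upper} and \ref{thm:infty} still hold but Theorem \ref{thm:main} does not apply. We have not tried to optimize the exponent $5$ or the constant $\eta$, which is very small. The third is whether the profiles of Theorem \ref{thm:main} can be found efficiently, since our proof obtains the block $P$ from the pigeonhole principle.

\end{document}
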